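# Minimax bounds for structured prediction with lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured prediction systems often return a short list of candidate outputs and are judged by the Hamming loss of the best candidate. We ask when such lists can be learned with a list size and a sample size that do not grow with the number of labels. The answer is given by the $\{0,1\}^2$-dimension, which Bello, Ghoshal and Honorio introduced to prove a lower bound, and by its analogue for $s$ labels. If every $s$ output labels have dimension at most $d$, then $m$ samples and lists of size $L$ achieve excess risk of order $L^{-1/(s-1)}+(d/m)^{1/s}$. This holds with a universal constant for noiseless data, and with logarithmic factors in the second term for arbitrary distributions. Both terms are optimal. Conversely, if these dimensions are unbounded for every $s$, then no fixed list size and sample size beat random guessing for all weighted Hamming losses.

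## 1 Introduction

Structured prediction covers tasks such as parsing, tagging and image segmentation, in which an input $x$ is mapped to many interdependent labels. The input frequently leaves part of the output undetermined. For instance, an image may reveal how the pixels should be ranked without revealing where an annotator will draw the boundary. The usual remedy is to predict a list and let a user or a later stage choose from it (Collins and Koo, 2005; Guzmán-Rivera et al., 2012).

Most of the theory concerns a single prediction. Cortes et al. (2016) gave upper bounds for factor-graph predictors. Bello et al. (2019) gave a minimax lower bound of order $\sqrt{d/m}$, where $d$ counts the inputs on which a pair of labels can take its four values freely. They asked whether this dimension also yields upper bounds for general function classes. For a single prediction it cannot, because agnostic learnability requires every label to have finite VC-dimension (Raman et al., 2024), which is a stronger condition.

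Lists have been studied for other losses. Under the zero-one loss, list learnability is characterized by a variant of the DS dimension (Brukhim et al., 2022; Charikar and Pabbaraju, 2023), with sharp bounds due to Hanneke et al. (2026) and Pabbaraju (2026). Pabbaraju and Sarmasarkar (2025) treat scalar regression. Under the zero-one loss, however, the list must grow with the number of labels even in the segmentation example above.

Shattering a grid of inputs and labels is also the basis of the $\mathrm{VC}_2$-dimension from model theory (Chernikov et al., 2019). It characterizes learning models in which part of the output to be predicted is revealed (Chernikov and Towsner, 2025; Coregliano and Malliaris, 2025). Guessing the revealed part is a natural route to a qualitative form of our noiseless result. To our knowledge, the optimal list size, the optimal rate, and the case of noisy labels have remained open.

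Our main contribution is to show that the $\{0,1\}^s$-dimensions govern structured prediction with lists. Theorems 1 and 2 bound the minimax risk for noiseless and for arbitrary distributions, with no dependence on the number of labels. Theorem 3 gives the matching lower bound. For pairs of labels the rate is $1/L+\sqrt{d/m}$, and noise costs at most logarithmic factors. Theorem 4 then shows that boundedness of one of these dimensions is necessary and sufficient for learning.

## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=\{0,1\}^l$ the output space. We take $\mathcal X$ countable to avoid questions of measurability. The letters $c,C$ and the symbol $\lesssim$ refer to universal constants, and logarithms are natural unless marked.

**The Hamming loss.** Fix a known probability vector $\nu$ on $[l]=\{1,\dots,l\}$, and write $\|v\|=\sum_j\nu_j|v_j|$. The weighted Hamming loss is $\|y-y'\|$. Uniform weights give the usual Hamming loss divided by $l$. For a list $U$, let $\operatorname{dist}(y,U)=\min_{u\in U}\|y-u\|$.

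**Factor graphs and scopes.** Let $\mathcal F$ be any nonempty class of predictors $f:\mathcal X\to\mathcal Y$, such as the maximizers of a family of factor-graph scores. Let $\mathcal E$ be a family of $s$-element subsets of $[l]$, called *scopes*, where $s\ge2$. A set of labels is *independent* if it contains no scope. Let $\alpha\ge s-1$ be an integer bounding the size of every independent set, and put

$$\rho=(\alpha+1)/s\ge 1 .$$

Two cases are of particular interest. If $\mathcal E$ consists of the pairwise factors of a factor graph, then $s=2$ and $\alpha$ is the independence number of that graph. If $\mathcal E$ consists of all $s$-element sets, then $\alpha=s-1$ and $\rho=1$.

**Learning.** An $L$-list predictor $\Lambda$ assigns to each input a nonempty list of at most $L$ outputs. For a distribution $P$ on $\mathcal X\times\mathcal Y$, define

$$R_P(\Lambda)=\mathbb E\operatorname{dist}(y,\Lambda(x)),\qquad R_P(f)=\mathbb E\|y-f(x)\| .$$

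### 2.1 Minimax risk for lists

The minimax excess risk is

$$\mathfrak M_{m,L}(\mathcal F,\nu)=\inf_{\mathcal A}\sup_P\Big(\mathbb E\,R_P(\mathcal A(z_1,\dots,z_m))-\inf_{f\in\mathcal F}R_P(f)\Big).$$

Here the examples $z_i=(x_i,y_i)$ are i.i.d. from $P$, and $\mathcal A$ ranges over randomized algorithms that return an $L$-list predictor. We write $\mathfrak M^0_{m,L}$ when the supremum is restricted to *noiseless* distributions, for which $y=f(x)$ with $f\in\mathcal F$. Clearly $\mathfrak M^0_{m,L}\le\mathfrak M_{m,L}\le1$.

## 3 Information-theoretic bounds for structured prediction with lists

We begin with the dimension. The case $s=2$ of the first definition is due to Bello et al. (2019).

**Definition 1 ($\{0,1\}^s$-dimension).** Let $\Sigma$ be a finite alphabet. A class of functions into $\Sigma$ *shatters* a set $I$ if its restriction to $I$ is all of $\Sigma^I$. Its $\Sigma$-dimension is the supremum of the sizes of finite shattered sets. We use $\Sigma=\{0,1\}^s$.

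**Definition 2 (dimension over scopes).** For $S\subseteq[l]$, let $\mathcal F_S=\{x\mapsto f(x)_S:f\in\mathcal F\}$. Then $\dim_{\mathcal E}(\mathcal F)$ is the largest $\{0,1\}^s$-dimension of $\mathcal F_S$ over $S\in\mathcal E$, or zero if $\mathcal E$ is empty. When $\mathcal E$ contains all $s$-element sets, we write $d_s(\mathcal F)$. We also use this notation for $s=1$.

For example, consider the predictors $f(x)_j=\mathbb 1[\langle w,\psi(x,j)\rangle\ge\theta(x)]$, where $w\in\mathbb R^k$ and the cutoff $\theta$ is an arbitrary function. Every label has infinite VC-dimension when $\mathcal X$ is infinite. However, $d_2\le k$, because the vectors $\psi(x,u)-\psi(x,v)$ realize all strict sign patterns on a shattered set.

As a second example, let $f(x)_j=\mathbb 1[\langle a(x),b_j\rangle>0]$ with arbitrary embeddings $a(x),b_j\in\mathbb R^h$. Any $h+1$ of the vectors $b_j$ are linearly dependent, so each $f$ omits a pattern on those labels. Hence $d_{h+1}<2^{h+1}$.

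Definition 2 looks at the outputs of the predictors. Bello et al. instead maximize the score over a pair of labels with all other labels clamped to zero. That version cannot give upper bounds. On the complete graph, the scores $2y_1+\sum_{j\ge2}y_j(2g_j(x)y_1-1)$ have clamped dimension zero, yet they predict $(1,g_2(x),\dots,g_l(x))$ for arbitrary binary functions $g_j$.

Throughout this section, $d\ge1$ is an integer with $\dim_{\mathcal E}(\mathcal F)\le d$.

### 3.1 Noiseless distributions

**Theorem 1.** For all $m,L\ge1$ and all weights $\nu$,

$$\mathfrak M^0_{m,L}(\mathcal F,\nu)\le C L^{-1/\alpha}+C\rho\,(d/m)^{1/s}.$$

The learner predicts, for each scope, one pattern that will *not* occur. It then covers the outputs that contain few of these forbidden patterns. The next two lemmas carry out these steps. All lemmas are proved in Appendix A.

**Lemma 1.** Let $I$ be finite and let $V\subseteq\Sigma^I$ have $\Sigma$-dimension at most $d$. There is a rule $b(i,v_{-i})\in\Sigma$, defined for all $i\in I$ and $v_{-i}\in\Sigma^{I\setminus\{i\}}$, such that every $v\in V$ satisfies $b(i,v_{-i})=v_i$ for at most $d$ indices $i$.

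For $|\Sigma|=2$ this is the one-inclusion theorem of Haussler et al. (1994). Versions for larger alphabets underlie the work on list learning cited above.

Given forbidden patterns $b=(b_S)_{S\in\mathcal E}$, let $\beta_b(y)$ be the probability that $s$ labels drawn independently from $\nu$ form a scope $S$ with $y_S=b_S$. The following is a form of Haussler's (1995) packing bound that tolerates violated constraints.

**Lemma 2.** Let $t\ge1$ and $L_t=(72\cdot2^t)^\alpha$. From $b$ and a sequence $J_t$ of labels drawn i.i.d. from $\nu$, whose fixed length lies between $(\alpha+1)2^t$ and $12(\alpha+1)2^t$, one can construct a list $U=(u^1,\dots,u^{L_t})$ with the following properties.

(a) For every $y\in\mathcal Y$, $\ \mathbb E\operatorname{dist}(y,U)^2\lesssim4^{-t}+\rho^2\beta_b(y)^{2/s}$.

(b) The bit $u^a_j$ depends on $b$ only through the patterns $b_S$ with $S\subseteq J_t\cup\{j\}$.

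*Proof of Theorem 1.* Let $x$ be the test input. For each scope $S$, apply Lemma 1 to the restriction of $\mathcal F_S$ to the set $\{x_1,\dots,x_m,x\}$, choosing the rule as a function of this set. Let $b_S(x)$ be the pattern that the rule returns at $x$ from the training labels. If $x$ is itself a training input, take any pattern other than the observed one. By exchangeability,

$$\mathbb P[\,b_S(x)=f(x)_S\,]\le \frac d{m+1}.\tag{1}$$

Averaging over scopes gives $\mathbb E\,\beta_{b(x)}(f(x))\le d/m$. Let $U_t(x)$ be the list that Lemma 2 builds from $b(x)$. Since $2/s\le1$, Jensen's inequality gives

$$\mathbb E\operatorname{dist}(f(x),U_t(x))^2\lesssim4^{-t}+\rho^2(d/m)^{2/s}.\tag{2}$$

Take the largest $t$ with $L_t\le L$, so that $2^{-t}\lesssim L^{-1/\alpha}$. If there is no such $t\ge1$, the theorem is trivial. $\square$

### 3.2 Arbitrary distributions

We now state our main result.

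**Theorem 2.** For all $m,L\ge1$ and all weights $\nu$,

$$\mathfrak M_{m,L}(\mathcal F,\nu)\le C L^{-1/\alpha}+C\rho\,(d/m)^{1/s}\log^6(2mL).$$

A standard reduction runs a noiseless learner on every labeling of an unlabeled sample and then selects among the results (Hopkins et al., 2022). Here the number of labelings can be exponential in $l$. We therefore enumerate only a few columns of the label matrix, and replace the other columns by weights fitted to noisy examples.

The fitting uses the multiplicative update of Cesa-Bianchi et al. (2007), chained over scales as in Cesa-Bianchi and Lugosi (1999). Updating only on mistakes makes the result compressible (Floyd and Warmuth, 1995). We also need a count in the style of Kővári et al. (1954), as used by Chernikov et al. (2019).

**Lemma 3.** For any inputs $x_1,\dots,x_m$ and labels $j_1,\dots,j_n$, repetitions allowed, the number of matrices $(f(x_i)_{j_k})_{i,k}$ with $f\in\mathcal F$ is at most $(mn+1)^Q$, where

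$$Q=(\alpha+1)m+e\rho\, mn\,(d/m)^{1/s}.$$

*Proof of Theorem 2.* After changing constants, we may suppose that $2m$ examples are given. We discard the labels of the first $m$ and call their inputs the *reference inputs*. The remaining examples are $z_1,\dots,z_m$. Put

$$\eta=\rho(d/m)^{1/s},\qquad \xi=\log(2mL),\qquad m_t=\lceil d(\rho2^t)^s\rceil .$$

Let $K$ be the largest integer with $2^K\eta\le1$ and $2L_K\le L$. If there is no such $K\ge1$, the theorem is trivial. Otherwise,

$$m_K\le m,\qquad \sum_{t\le K}L_t\le L,\qquad \alpha K\lesssim\xi,\qquad 2^{-K}\lesssim\eta+L^{-1/\alpha}.$$

Fix a comparator $f\in\mathcal F$. For each resolution $T\le K$, we first construct a list predictor that has a short description and nearly matches $f$ on each training example. We then show how to select descriptions without knowing $f$. Until the last step, list entries may lie in $[0,1]^l$.

**Reference lists.** Fix $T$. For each $t\le T$, run the learner of Theorem 1 at level $t$ on the first $m_t$ reference inputs, labeled by $f$. Use independent sequences $J_t$, and call the resulting list $U_t(x)=(u_t^a(x))_{a\le L_t}$. For $x$ drawn from the input marginal of $P$, independently of the reference inputs, (2) gives

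$$\mathbb E\,e_t(x)^2\lesssim4^{-t},\qquad\text{where } e_t(x)=\operatorname{dist}(f(x),U_t(x)).\tag{3}$$

Draw a further i.i.d. sequence $J'$ of $\lceil C\xi2^T\rceil$ labels. Let $J$ be the concatenation of $J_1,\dots,J_T,J'$. Its length $n$ satisfies $(\alpha+1)2^T\le n\lesssim\xi2^T$.

Let $M$ be the matrix of $f$ on the first $m_T$ reference inputs and the labels in $J$. Let $c_{t,j}\in\{0,1\}^{m_t}$ be the column of values of label $j$ on the first $m_t$ reference inputs. By Lemma 2(b), the bit $u_t^a(x)_j$ depends on $f$ only through $M$ and $c_{t,j}$. We extend this dependence to all columns $c\in\{0,1\}^{m_t}$, giving the value zero to columns that are incompatible with $M$.

For $t\le T$, we have $\rho(d/m_t)^{1/s}\le2^{-t}$ and $\alpha+1\le n2^{-t}$. Hence Lemma 3 shows that the number $N_t$ of matrices on $m_t$ inputs and at most $n+1$ labels satisfies

$$\log N_t\lesssim\xi\, n\,m_t2^{-t}.\tag{4}$$

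In particular, $M$ lies in a set $\mathcal M$ that does not depend on $f$ and has $\log|\mathcal M|\lesssim\xi^2m_T$.

**Linking the lists.** Given $x$ and an index $a\le L_T$, put $a_T=a$. For $t<T$, let $a_t$ be the first index of a member of $U_t(x)$ that is closest to $u_T^a(x)$ in the empirical Hamming distance on $J'$. These indices depend on $f$ only through $M$. Define the increments

$$\delta_t(x,a)=u_t^{a_t}(x)-u_{t-1}^{a_{t-1}}(x),\qquad u_0=0 ,$$

so that $\sum_{t\le T}\delta_t(x,a)=u_T^a(x)$. Write $\delta_{t,j}(x,a;c)\in\{-1,0,1\}$ for coordinate $j$ of the increment when $c$ and its prefix replace $c_{t,j}$ and $c_{t-1,j}$.

Let $a^*(x)$ index a member of $U_T(x)$ closest to $f(x)$. We claim that

$$\mathbb E\|\delta_t(x,a^*(x))\|^2\lesssim4^{-t}.\tag{5}$$

The sequence $J'$ is independent of the lists, which together have at most $L$ members. Apply the multiplicative Chernoff bound to every pair of members. With probability at least $1-4^{-T}$, for every pair, each of the true and empirical distances is at most twice the other plus $2^{-T}$. On this event, with $a=a^*(x)$,

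$$\|u_t^{a_t}(x)-u_T^{a}(x)\|\le4\big(e_t(x)+e_T(x)\big)+3\cdot2^{-T}.$$

For $t\ge2$, (5) now follows from (3) and the triangle inequality. For $t=1$ it is trivial.

**Priors for the columns.** For each $t$ and $j$, we define a distribution $\pi_{t,j}$ on $\{0,1\}^{m_t}$ that depends on $f$ only through $M$. Consider a uniformly random matrix among those that $\mathcal F$ realizes on the first $m_t$ reference inputs and the $n+1$ labels $(J,j)$. For an ordering of the $n+1$ positions, take the law of the column at the position of $j$, conditioned on all earlier columns agreeing with $M$. Let $\pi_{t,j}$ be the average of these laws over all orderings.

For any fixed ordering, the successive conditional probabilities of the columns of $f$ multiply to the reciprocal of the number of matrices. When $j\sim\nu$, the $n+1$ positions are exchangeable. Jensen's inequality and (4) therefore give

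$$\mathbb E\sum_j\nu_j\log\frac1{\pi_{t,j}(c_{t,j})}\le\frac{\mathbb E\log N_t}{n+1}\lesssim\xi\,m_t2^{-t}.\tag{6}$$

**Fitting the columns.** Maintain distributions $w_{t,j}$, initially equal to $\pi_{t,j}$, and put

$$p(x,a)_j=\sum_{t\le T}\mathbb E_{c\sim w_{t,j}}\,\delta_{t,j}(x,a;c).$$

Let $\bar p(x,a)$ be this vector clipped to $[0,1]^l$. The current list at $x$ is $(\bar p(x,a))_{a\le L_T}$.

Define $\varphi(q,0)=\max(q,0)$ and $\varphi(q,1)=\max(1-q,0)$. This loss is convex and 1-Lipschitz in $q$. It equals the absolute loss on $[0,1]$, and everywhere bounds the absolute loss of the clipped value.

An *update* with an example $(x,y)$ and an index $a$ proceeds as follows. Let $g_j$ be the right derivative of $\varphi(\cdot,y_j)$ at $p(x,a)_j$. For all $t$ and $j$, multiply $w_{t,j}(c)$ by

$$1-\kappa_tg_j\,\delta_{t,j}(x,a;c),\qquad\text{where }\kappa_t=\frac{2^{t-T}}{2T}\le\frac12,$$

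and renormalize. We track the nonnegative potential

$$\Psi=\sum_{t\le T}\frac1{\kappa_t}\sum_j\nu_j\log\frac1{w_{t,j}(c_{t,j})}.$$

We have $v-v^2\le\log(1+v)\le v$ for $|v|\le1/2$. Hence an update decreases $\Psi$ by at least

$$\sum_j\nu_jg_j\big(p(x,a)_j-u_T^a(x)_j\big)-\sum_t\kappa_t\|\delta_t(x,a)\| .$$

By convexity of $\varphi$, this is at least

$$\|\bar p(x,a)-y\|-\|u_T^a(x)-y\|-\sum_t\kappa_t\|\delta_t(x,a)\|.\tag{7}$$

Define

$$G_T(x)=e_T(x)+\sum_t\kappa_t\|\delta_t(x,a^*(x))\|+2^{-T}.$$

By (3), (5) and Minkowski's inequality, $\mathbb E\,G_T(x_i)^2\lesssim4^{-T}$ for each $i$. As long as some training example satisfies

$$\|\bar p(x_i,a^*(x_i))-y_i\|>\|f(x_i)-y_i\|+G_T(x_i),$$

update with $z_i$ and $a^*(x_i)$. By (7), each such update decreases $\Psi$ by at least $2^{-T}$. By (6), the number $N$ of updates therefore satisfies

$$\mathbb E N\lesssim2^T\sum_{t\le T}T2^{T-t}\,\xi\, m_t2^{-t}\lesssim\xi^3m_T .$$

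The last step uses $4^{-t}m_t\lesssim4^{-T}m_T$, which holds because $s\ge2$.

**Descriptions.** A *description* $D$ at resolution $T$ consists of a matrix in $\mathcal M$ and a finite sequence of $N$ pairs $(i,a)\in[m]\times[L_T]$. Its length is

$$|D|=\log|\mathcal M|+(N+1)\log(mL+1).$$

Then $\sum_De^{-|D|}\le1$, and $D$ names at most $|D|$ examples. Replaying the updates turns $D$ and the named examples into a list predictor, without any knowledge of $f$. Let $\ell_D(z)\in[0,1]$ be the loss of this predictor, and let $\ell_f(z)$ be the loss of $f$. We have shown that there is a description $D_T^f$ with

$$\ell_{D_T^f}(z_i)\le\ell_f(z_i)+G_T(x_i)\ \text{ for all }i,\qquad\mathbb E|D_T^f|\lesssim\xi^4m_T.\tag{8}$$

**Selecting the lists.** At the finest resolution, a description may be as long as the sample, so selecting a single description would not give the rate. Instead, we select one description at each resolution and output the union of their lists.

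For $\mathbf D=(D_1,\dots,D_K)$, put

$$\ell_0=1,\qquad \ell_T=\min(\ell_{T-1},\ell_{D_T}),\qquad \Delta_T=\ell_{T-1}-\ell_T\in[0,1].$$

Writing $P\Delta_T$ for the mean of $\Delta_T$ under $P$, the risk of the union is $1-\sum_TP\Delta_T$. Let $\lambda_T=\eta4^T$, which is at most $1/\eta\le m$, and define

$$B_T(\mathbf D)=\frac1{\lambda_Tm}\Big[\sum_{i=1}^m\log\big(1+\lambda_T\Delta_T(z_i)\big)-(1+\xi)\sum_{t\le T}|D_t|\Big].$$

The learner chooses $\widehat{\mathbf D}$ to maximize $\sum_TB_T$. A maximizer exists because only finitely many descriptions have length below any given bound.

Fix $D_1,\dots,D_T$, and condition on the reference inputs, the sampled labels, and the named examples. Each named example contributes a factor $1+\lambda_T\Delta_T(z_i)\le e^\xi$. The other factors are independent, each with mean at most $e^{\lambda_TP\Delta_T}$. Thus the conditional mean of $\exp(\lambda_Tm(B_T-P\Delta_T))$ is at most $\exp(-\sum_{t\le T}|D_t|)$. Summing over descriptions and applying Jensen's inequality gives

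$$\mathbb E\sup_{\mathbf D}\,(B_T-P\Delta_T)\le0 .$$

Consequently, the expected risk of the selected union is at most $1-\mathbb E\sum_TB_T(\mathbf D^f)$, where $\mathbf D^f=(D_1^f,\dots,D_K^f)$.

It remains to evaluate this bound. For $\mathbf D^f$ and a training example $z_i$, let $h_T=\max(\ell_T(z_i)-\ell_f(z_i),0)$. Then $h_0=1-\ell_f(z_i)$ and $\Delta_T(z_i)\ge h_{T-1}-h_T\ge0$. Also $h_T\le G_T(x_i)$ by (8), with the convention $G_0=1$. Since $\log(1+v)\ge v-v^2/2$ for $v\ge0$,

$$\frac1{\lambda_T}\log\big(1+\lambda_T\Delta_T(z_i)\big)\ge h_{T-1}-h_T-\frac{\lambda_T}2G_{T-1}(x_i)^2 .$$

Sum over $T$, average over $i$, and use (8). The expected risk exceeds $R_P(f)$ by at most a constant times

$$2^{-K}+\sum_{T\le K}\Big(\lambda_T4^{-T}+\frac{\xi^5m_T}{\lambda_Tm}\Big).$$

Now $m_T/m\le2(\eta2^T)^s\le2\eta^24^T$. The display is therefore at most $2^{-K}+C\xi^6\eta$, which gives the required bound.

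**Rounding.** Draw one uniform threshold in $[0,1]$, and use it to round every coordinate of every list entry. This preserves the expected loss of each entry. The expected loss of the best entry therefore does not increase. Since $f\in\mathcal F$ was arbitrary, the proof is complete. $\square$

### 3.3 Lower bound

**Theorem 3.** Let $s\ge2$, $\alpha\ge s-1$, $m\ge d\ge1$ and $L\ge1$, with $\log_2L\le(m/d)^{1/s}$. There are a number of labels $l$, a family $\mathcal E$ of $s$-element scopes whose independent sets have size at most $\alpha$, and a class with $\dim_{\mathcal E}(\mathcal F)\le d$, such that for uniform $\nu$,

$$\mathfrak M^0_{m,L}(\mathcal F,\nu)\ge c\big(L^{-1/\alpha}+(d/m)^{1/s}\big).$$

*Proof.* It suffices to give one construction for each term. In both, $x$ is uniform on at least $2m$ inputs, and the target is random with independent values at different inputs. With probability at least $1/2$, the test input is not in the sample. Its output is then independent of the learner's list.

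**The sample size term.** Let $\tau=(m/d)^{1/s}$, and choose a prime $p\in[16\tau,32\tau]$. The labels are the points of $\mathbb F_p^2$, and all $s$-element sets are scopes. The inputs are $d$ copies of each polynomial of degree less than $s$ over $\mathbb F_p$. There are $dp^s\ge2m$ of them.

Let $\mathcal F$ contain every $f$ such that each $f(x)$ is supported on the graph of the polynomial $x$. Any $s$ points lie on the graph of at most one such polynomial, so $d_s(\mathcal F)\le d$.

Draw the $p$ free bits of each output uniformly. By Hoeffding's inequality, the probability that some list entry errs on at most $p/4$ of these bits is at most $Le^{-p/8}\le1/2$. The risk is therefore at least

$$\frac12\cdot\frac12\cdot\frac{p/4}{p^2}\ge\frac1{512\,\tau}.$$

**The list size term.** Let $N=\lceil18L^{1/\alpha}\rceil$, and use $\alpha$ chains of $N-1$ labels each. For $\theta\in\{0,\dots,N-1\}^\alpha$, let $y^\theta$ have ones in exactly the first $\theta_i$ positions of chain $i$. Let $\mathcal F$ contain all maps into these outputs.

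The scopes are the $s$-element sets that contain two labels from one chain. Then $\dim_{\mathcal E}(\mathcal F)=0$, and every set of $\alpha+1$ labels contains a scope.

If $y^\theta$ and $y^{\theta'}$ are both within $1/(2N)$ of one list entry, then $\sum_i|\theta_i-\theta_i'|\le\alpha$. By a volume comparison, each entry is thus close to at most $(3\alpha)^\alpha/\alpha!\le9^\alpha$ outputs. Since $L(9/N)^\alpha\le1/2$, uniformly random values of $\theta$ give risk at least $1/(8N)$. $\square$

When all $s$-element sets are scopes, Theorems 1 and 3 determine the worst-case noiseless risk up to universal constants in the stated range of $L$. For general scopes the factor $\rho$ is logarithmic, since $\rho\le\alpha\le\log_2L$ whenever the upper bounds are nontrivial.

## 4 Relation of $\{0,1\}^s$-dimension to learnability

For a fixed number of labels, the list of all outputs is trivially perfect. The meaningful question concerns a collection $\mathfrak F$ of classes whose numbers of labels may be unbounded. Let $\mathfrak M_{m,L}(\mathfrak F)$ be the supremum of $\mathfrak M_{m,L}(\mathcal F,\nu)$ over $\mathcal F\in\mathfrak F$ and all weights $\nu$. Define

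$$r^*=\sup\Big\{r\ge1:\ \sup_{\mathcal F\in\mathfrak F}d_r(\mathcal F)=\infty\Big\},$$

with $r^*=0$ if there is no such $r$. Note that $d_{r+1}\le d_r$.

**Theorem 4.** The following are equivalent.

1. $r^*<\infty$.
2. For every $\varepsilon>0$, there are $m$ and $L$ with $\mathfrak M_{m,L}(\mathfrak F)\le\varepsilon$.
3. There are $m$ and $L$ with $\mathfrak M_{m,L}(\mathfrak F)<1/2$.

Moreover, suppose that $1\le r^*<\infty$ and $0<\varepsilon<1/2$. Then the least list size $L(\varepsilon)$ for which some sample size gives excess risk at most $\varepsilon$ satisfies

$$\exp\big(2(\tfrac12-\varepsilon)^2r^*\big)\le L(\varepsilon)\le(C/\varepsilon)^{r^*}.$$

*Proof.* Suppose that $r^*<\infty$. Apply Theorem 2 with $s=\max(r^*,1)+1$, taking all $s$-element sets as scopes. For fixed $L$, its second term tends to zero as $m\to\infty$, uniformly over $\mathfrak F$. This proves statement 2 and the upper bound on $L(\varepsilon)$. Statement 2 clearly implies statement 3.

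Now let $1\le r\le r^*$ be an integer. For every $N$, some $\mathcal F_S$ with $|S|=r$ shatters $N$ inputs. Let $\nu$ be uniform on $S$, and let $x$ be uniform on these inputs. Let $y_S$ be the corresponding row of a uniformly random $N\times r$ binary matrix, and let the other labels be independent fair coins. For every value of the matrix, some member of $\mathcal F$ has risk zero.

At an input not in the sample, the loss of each list entry is an average of $r$ fair bits. By the sub-Gaussian maximal inequality, the best entry has expected loss at least $\frac12-\sqrt{\log L/(2r)}$. Letting $N\to\infty$ gives

$$\mathfrak M_{m,L}(\mathfrak F)\ge\frac12-\sqrt{\frac{\log L}{2r}}\qquad\text{for every }m.$$

This shows that statement 3 implies statement 1, and gives the lower bound on $L(\varepsilon)$. $\square$

The same dimension determines how long a list must be to contain the output exactly.

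**Proposition 1.** Let $i(\mathcal E)$ be the number of independent sets, including the empty set. If $\dim_{\mathcal E}(\mathcal F)\le d$ and the distribution is noiseless, one can learn a list of size $i(\mathcal E)$ that contains $f(x)$ with probability at least $1-|\mathcal E|d/(m+1)$. For every $\mathcal E$, there is a class of dimension zero for which no shorter list has vanishing failure probability.

*Proof.* Output all $y$ that avoid every pattern $b_S(x)$ from the proof of Theorem 1, or an arbitrary output if there are none. The failure probability follows from (1) and a union bound. This set of outputs shatters only independent sets of labels. A set of binary vectors shatters at least as many sets as it has members (Pajor, 1985), so the list has size at most $i(\mathcal E)$.

For the converse, take all maps from an infinite input space into the indicator vectors of independent sets. The all-ones pattern never occurs on a scope, so the dimension is zero. For a uniformly random target on $2m$ equally likely inputs, any shorter list fails with probability at least $1/(2i(\mathcal E))$. $\square$

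In particular, bounded $d_2$ allows exact recovery with $l+1$ candidates out of $2^l$.

Finally, the $\{0,1\}^2$-dimension does not reduce to the VC-dimension. On an infinite input space, take all maps into $\{00,11\}$ together with all maps into $\{01,10\}$. This class has $\{0,1\}^2$-dimension one, although the indicator class of each of the four values has infinite VC-dimension. Thus the equality in Theorem 2 of Bello et al. (2019) holds in general only as an inequality. We have not used it.

## 5 Discussion

We studied the sample size and list size needed for structured prediction under the Hamming loss. The $\{0,1\}^2$-dimension, applied to pairs of output labels, yields a $\sqrt{d/m}$ upper bound for arbitrary function classes, up to logarithmic factors, once a short list is allowed. If the dimension is controlled only on the pairwise factors of a graph, the exponent of the list size is the independence number of that graph. Taken over all $s$, the $\{0,1\}^s$-dimensions characterize learnability that is uniform in the number of labels and their weights.

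The noiseless and noisy rates agree up to logarithmic factors, whereas in binary classification they are $d/m$ and $\sqrt{d/m}$. Since the lower bound is noiseless, a margin condition on the label noise cannot improve the worst-case rate.

Several questions remain. Theorem 3 is a worst-case statement over classes, and it does not cover lists longer than $2^{(m/d)^{1/s}}$. We do not know whether the factor $\rho$, or the logarithms in Theorem 2, can be removed. Our learners are also improper and computationally inefficient, and efficient versions for specific factor-graph models would be of interest.

## Appendix A Detailed proofs

We use Sauer's (1972) lemma: a subset of $\{0,1\}^n$ with VC-dimension at most $k$ has at most $\sum_{i\le k}\binom ni$ members. This sum is at most $(n+1)^k$, and at most $(en/k)^k$ when $1\le k\le n$.

### A.1 Proof of Lemma 1

A *line* is a set of $|\Sigma|$ vectors in $\Sigma^I$ that agree outside one coordinate. We first show, by induction on $|I|$, that a set $W$ of dimension at most $d$ contains at most $d|W|$ lines. This is clear if $I$ is empty or $d=0$.

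Otherwise, fix a coordinate $i$. For $1\le k\le|\Sigma|$, let $W_k$ be the set of vectors in $\Sigma^{I\setminus\{i\}}$ with at least $k$ extensions in $W$. Then $|W|=\sum_k|W_k|$. Every $W_k$ has dimension at most $d$, and $W_{|\Sigma|}$ is empty or has dimension at most $d-1$.

The set $W$ contains $|W_{|\Sigma|}|$ lines in direction $i$. If $k$ lines of $W$ in another direction have the same projection, then that projection is a line in each of $W_1,\dots,W_k$. By induction, the total number of lines is at most

$$|W_{|\Sigma|}|+d\sum_{k<|\Sigma|}|W_k|+(d-1)|W_{|\Sigma|}|=d|W| .$$

Apply this bound to the union of any family of lines contained in $V$. By Hall's theorem, we can assign every line contained in $V$ to one of its points so that no point receives more than $d$ lines.

The pair $(i,v_{-i})$ determines a line. If this line is contained in $V$, let $b(i,v_{-i})$ be the $i$-th symbol of its assigned point. Otherwise, let it be a symbol that gives a vector outside $V$. For $v\in V$, the equality $b(i,v_{-i})=v_i$ holds only if the line is assigned to $v$. $\square$

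### A.2 Proof of Lemma 2

**One block.** For $A\subseteq[l]$, let $H_A$ be the set of $v\in\{0,1\}^A$ with $v_S\ne b_S$ for every scope $S\subseteq A$. It shatters only independent sets, so its VC-dimension is at most $\alpha$.

Let $q\ge2$ be an integer. Draw $n=(\alpha+1)q=\rho sq$ labels from $\nu$, and let $A$ be the set of labels drawn. Extend each $v\in H_A$ to an output $u^v$ as follows. For $j\notin A$, apply the rule of Lemma 1 for $H_{A\cup\{j\}}$ to $(j,v)$, and let $u^v_j$ be the opposite bit. Here the rule is chosen as a function of the set $H_{A\cup\{j\}}$.

By Sauer's lemma, this block has at most $(2eq)^\alpha$ entries. Order them lexicographically by $v$, and pad with zero vectors to exactly $\lfloor(2eq)^\alpha\rfloor$ entries. The block then satisfies property (b).

Fix $y$, and write $\beta=\beta_b(y)$ and $\omega=\rho\beta^{1/s}$. Suppose that $\omega\le1/(6q)$. Then

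$$\mathbb P[y_A\notin H_A]\le\binom ns\beta\le(e\rho q)^s\beta\le(e/6)^s\le\frac14 .$$

Draw one more label $j\sim\nu$. If $y_A\in H_A$ and its extension errs at $j$, then $j\notin A$ and one of two events occurs.

- Some scope containing $j$ and $s-1$ of the earlier draws carries its forbidden pattern. This has probability at most $\binom n{s-1}\beta\le\frac2q\binom ns\beta\le\frac1{2q}$.
- We have $y_{A\cup\{j\}}\in H_{A\cup\{j\}}$, and the rule excludes the true bit at $j$. By Lemma 1 and exchangeability of the $n+1$ draws, this has probability at most $\alpha/(n+1)\le1/q$.

Hence

$$\mathbb E\big[\mathbb 1[y_A\in H_A]\,\|u^{y_A}-y\|\big]\le\frac3{2q}.$$

By Markov's inequality, with probability at least $1/2$ the block contains an entry within $6/q$ of $y$. In that case we say that the block *succeeds*.

**All scales.** For each $i=1,\dots,t$, use $3(t-i+1)$ independent blocks with $q=2^i$. The total number of labels drawn lies between $(\alpha+1)2^t$ and $12(\alpha+1)2^t$. The total number of entries is at most $12(2e2^t)^\alpha\le L_t$, and we pad with zero vectors to length $L_t$.

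If $\omega>1/12$, property (a) is trivial. Otherwise, let $k$ be the largest $i\le t$ with $\omega\le1/(6\cdot2^i)$. Then $2^{-k}\le\max(2^{-t},12\omega)$.

For $i\le k$, let $E_i$ be the event that no block at scale $i$ succeeds. It has probability at most $8^{-(t-i+1)}$. By considering the finest successful scale up to $k$, or using the bound $\operatorname{dist}\le1$ if there is none, we obtain

$$\operatorname{dist}(y,U)^2\le36\cdot4^{-k}+144\sum_{i\le k}4^{-i}\,\mathbb 1[E_i].$$

The right side has expectation at most $36\cdot4^{-k}+36\cdot4^{-t}$, which proves (a). $\square$

### A.3 Proof of Lemma 3

View the matrices as binary vectors indexed by their $mn$ cells, and let $Z$ be a shattered set of cells. Within any row, the cells of $Z$ have distinct labels. Also, if the labels of $s$ columns form a scope, then at most $d$ rows have all $s$ of these cells in $Z$.

Keep each column independently with probability

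$$p=\min\Big(1,\ \frac{s}{en}\Big(\frac md\Big)^{1/s}\Big).$$

Consider the surviving cells of $Z$ in one row. Deleting one label from each scope among them leaves an independent set. Their number is therefore at most $\alpha$ plus the number of scopes they contain. Summing over rows and taking expectations gives

$$p|Z|\le\alpha m+p^sd\binom ns\le(\alpha+1)m .$$

Thus $|Z|\le(\alpha+1)m/p\le Q$, and Sauer's lemma completes the proof. $\square$
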